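\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[comma,authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ev}{\mathrm{Ev}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}

\title{Why Truth-Tracking Measures of Evidence\\ Side with the Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all our hypotheses are false, Bayesian updating converges on the one closest to the truth in Kullback--Leibler divergence. Generalized updating rules replace the likelihood with other evidential measures in order to pursue other goals. I show that this freedom is severely limited on large outcome spaces. Suppose only that a measure scores each hypothesis separately and reliably favors a true hypothesis over a false one. I prove that it must then side with the likelihood between two \emph{false} hypotheses, once the observations are supplemented with suitable independent noise and the outcomes are labeled at random. The noise depends neither on the measure nor on the truth. The measure need not be additive, continuous, or invariant in any way. A version of the theorem that allows an arbitrarily small perturbation of the problem holds for $n$ observations and $N$ outcomes whenever $n=O(\sqrt N)$, and this threshold is sharp. Finally, for every $f$-divergence, I determine exactly how fast $n$ must grow with $N$ for some evidential measure to track it, given bounded likelihood ratios.
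\end{abstract}

\tableofcontents

\section{Introduction}

There are two things one might ask of a measure of evidential favoring. If one of the hypotheses is true, the measure should come to favor it. If none is true, the measure should come to favor the one that is best. The likelihood does the first job very well. It does the second only on a particular understanding of ``best'': as \citet{berk1966} showed, Bayesian updating concentrates on the hypothesis $H$ that minimizes the Kullback--Leibler divergence
\[
\KL(P,H)=\sum_x P(x)\log\frac{P(x)}{H(x)}
\]
from the true distribution $P$.

That understanding is not always attractive. Suppose a coin lands tails with probability $0.01$. One hypothesis puts this probability at $10^{-100}$ and another says that the coin is fair. The first is off by one percentage point and the second by forty-nine, yet the likelihood will eventually favor the second.

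\citet{vassend2019} responds to this kind of problem by separating the updating rule from the evidential measure. We first decide what our goal is. We then pick a measure $\Ev[E|H]$ that suits the goal and combine it with a prior, either multiplicatively (``inferential updating'') or additively (``predictive updating''). His framework contains the general Bayesian updating of \citet{bissiri2016}, which statisticians use to aim at divergences other than $\KL$ \citep{jewson2018,choi2026}. It goes further, since it does not require $\Ev$ to come from an additive loss. But it takes a suitable measure as given. For which goals is there such a measure?

I will show that the two jobs cannot be separated as freely as one would expect. Informally, the main result is the following.

\begin{quote}
\textbf{Agreement with the likelihood.} Take any finite problem, and add to each observation a suitable irrelevant detail, about whose distribution all the hypotheses agree. Then, for almost all ways of labeling the resulting outcomes, any evidential measure that reliably favors true hypotheses over false ones will favor the hypothesis with the smaller Kullback--Leibler divergence.
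\end{quote}

Thus Berk's conclusion, which appears to depend on the algebraic form of the likelihood, extends to every measure that does the first job. In the coin example, every such measure ends up favoring the fair coin. This happens even though the added details destroy no information. Anyone who looks at the two hypotheses together can recover every toss from their likelihood ratio. The constraint arises because an evidential measure scores hypotheses one at a time, so that its comparisons are transitive.

Section 2 states the one norm I impose on evidential measures. Section 3 gives the main theorem, determines how large the outcome space must be for an approximate version of it to hold, and works out how much evidence other goals require. Section 4 draws the consequences for updating and compares the results with earlier work. The proofs are in the appendices.

\section{Why evidential measures should track the truth}

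Let the possible outcomes be $[N]=\{1,\dots,N\}$. A \emph{hypothesis} is a strictly positive probability distribution on $[N]$. The evidence $E=(X_1,\dots,X_n)$ consists of independent draws from a true distribution $P$, which is also strictly positive. An \emph{evidential measure} is any real-valued function $\Ev[E|H]$. It may depend in any way on $n$, on $N$, on the labels and order of the observations, and on what $H$ says about outcomes that were not observed. It \emph{favors} $R$ over $Q$ if $\Ev[E|R]>\Ev[E|Q]$.

In many applications, such as those involving texts or genetic sequences, there are far more possible outcomes than observations. To represent this, I let $N$ vary with $n$. A \emph{regime} is a sequence $N=N(n)$, and limits are taken as $n\to\infty$. Call a pair $(P,H)$ \emph{$B$-bounded} if $1/B\le H(x)/P(x)\le B$ for all $x$, and let $\TV(P,H)=\frac12\sum_x|P(x)-H(x)|$.

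\begin{quote}
\textbf{Truth-tracking.} $\Ev$ tracks the truth with margin $\tau\ge0$ in a given regime if, for all $B>1$ and $\gamma>0$,
\[
P^n\bigl(\Ev[E|P]>\Ev[E|H]+\tau\bigr)\to1
\]
uniformly over the $B$-bounded pairs on $[N]$ with $\TV(P,H)\ge\gamma$. When no margin is mentioned, $\tau=0$.
\end{quote}

Whatever ``best'' means, a true hypothesis is presumably better than one that is substantially wrong. Truth-tracking asks that the evidence reveal this. The demand can always be met, since the log-likelihood tracks the truth with every margin in every regime, by the inequalities of Pinsker and Chebyshev.

On its face, the norm is silent about comparisons between false hypotheses. Consider the measure that scores $H$ by minus its total variation distance from the empirical distribution when $N\le\sqrt n$, and by its log-likelihood otherwise. This measure tracks the truth in every regime, and in the coin example it eventually favors the hypothesis that is off by one percentage point. It does so by switching methods when the outcome space gets large. We will see that no more ingenious design could preserve its verdict.

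\section{Deriving agreement with the likelihood}

\subsection{Irrelevant details}

Begin with a problem that has $k$ outcomes. Let $\kappa$ be a strictly positive distribution on a finite set $\mathcal Y$. Suppose each observation is accompanied by an independent draw from $\kappa$, and that every hypothesis describes this draw correctly. Finally, label the $N=k|\mathcal Y|$ compound outcomes by a bijection $\sigma:[k]\times\mathcal Y\to[N]$. A distribution $q$ on $[k]$ is thereby turned into
\[
q^\sigma=(q\otimes\kappa)\circ\sigma^{-1}.
\]
This changes no likelihood ratio. It therefore leaves the total variation distance, the Hellinger distance, and every other $f$-divergence as they were. We can now state the main theorem, which is proved in Appendix A.

\begin{quote}
\textbf{Theorem 1 (Agreement with the likelihood).} \emph{Let $\mathbf H$ be a finite or countable set of hypotheses on $[k]$. There are distributions $\kappa_n$ on finite sets $\mathcal Y_n$, depending only on $\mathbf H$, with the following property. Suppose that}:
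\begin{enumerate}
\item $\Ev$ tracks the truth in the regime $N=k|\mathcal Y_n|$.
\item $p$ is a true distribution on $[k]$, and $q,r\in\mathbf H$ satisfy $\KL(p,r)<\KL(p,q)$.
\item The labeling $\sigma$ is chosen uniformly at random, and $E$ consists of $n$ independent draws from $p^\sigma$.
\end{enumerate}
\emph{Then}
\[
\Pr\bigl(\Ev[E|r^\sigma]>\Ev[E|q^\sigma]\bigr)\to1.
\]
\emph{If $\Ev$ tracks the truth with some positive margin, then $\Ev[E|r^\sigma]-\Ev[E|q^\sigma]\to\infty$ in probability.}
\end{quote}

The order of the quantifiers matters. The noise is fixed before the truth is, so it cannot encode which hypothesis is better. It is also fixed before the measure is, so the measure may be designed with full knowledge of $\mathbf H$ and $\kappa_n$.

The idea of the proof is to build a chain of hypotheses $H_0,\dots,H_m$ from $r\otimes\kappa_n$ to $q\otimes\kappa_n$, whose length does not depend on $n$, together with a single artificial source of evidence. To someone who sees only $H_{t-1}$ and $H_t$, this evidence looks as if it came from $H_{t-1}$. So a truth-tracking measure favors each hypothesis in the chain over the next, and hence the first over the last. To someone who sees only $H_0$ and $H_m$, the same evidence looks as if it came from $p\otimes\kappa_n$. The inequality $\KL(p,r)<\KL(p,q)$ is what allows the chain to be built.

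Theorem 1 does not assume that irrelevant details ought to be ignored. If we add that assumption, the noise drops out of the conclusion.

\begin{quote}
\textbf{A large-sample law of likelihood.} \emph{Suppose $\Ev$ tracks the truth in every regime, and its comparisons are unaffected by relabeling outcomes or by adding independent details on which the hypotheses agree. Then, in every finite problem with $\KL(p,r)<\KL(p,q)$, it favors $r$ over $q$ with probability tending to 1.}
\end{quote}

\subsection{How large the outcome space has to be}

The outcome spaces used in Theorem 1 are enormous compared with $n$. If we allow the problem to be perturbed slightly, we can say exactly how large they need to be.

Define the \emph{profile} of a triple $(P,Q,R)$ to be the distribution of the point $(Q(X)/P(X),\,R(X)/P(X))$ when $X\sim P$. Call $(P,Q,R)$ a \emph{$(B,\epsilon)$-copy} of $(p,q,r)$ if $(P,Q)$ and $(P,R)$ are $B$-bounded and the two profiles are within Wasserstein distance $\epsilon$. The latter means that they can be coupled so that the expected Euclidean distance is at most $\epsilon$. With $B$ fixed and $\epsilon\to0$, every $f$-divergence from the truth converges to its value in the original problem.

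\begin{quote}
\textbf{Theorem 2 (The square root threshold).} \emph{Suppose $\KL(p,r)<\KL(p,q)$. There is a $B$ such that, for every $\epsilon>0$, there are random triples $(P,Q,R)$ on the spaces $[N]$ with the following properties}:
\begin{enumerate}
\item With probability tending to 1 as $N\to\infty$, the triple is a $(B,\epsilon)$-copy of $(p,q,r)$.
\item In every regime with $n=O(\sqrt N)$, every measure that tracks the truth with margin $\tau$ satisfies $\Pr(\Ev[E|R]>\Ev[E|Q]+\tau)\to1$, where $E$ is drawn from $P$.
\end{enumerate}
\emph{The threshold is sharp. There is a triple with $\KL(p,r)<\KL(p,q)$ such that, in every regime with $n/\sqrt N\to\infty$, some truth-tracking measure favors $Q$ over $R$ with probability tending to 1, uniformly over all $(B,\epsilon)$-copies, for every $B$ and all sufficiently small $\epsilon$.}
\end{quote}

The proof, in Appendix B, uses a different idea. Say that $R$ is \emph{calibrated} if the outcomes to which it assigns any given probability have that probability on average. With $O(\sqrt N)$ observations spread over $N$ outcomes there are few repetitions, and a calibrated hypothesis cannot reliably be told from a true one. The proof shows that a truth-tracking measure must consequently favor a calibrated hypothesis over any rival that is less informative, in the sense of the convex order. It then shows that an advantage in $\KL$ can always be converted into an advantage of that kind. Unlike the noise in Theorem 1, the copies are tailored to the triple $(p,q,r)$. They still do not depend on the measure.

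\subsection{Characterization of the attainable goals}

Above the square root threshold other goals become attainable, and for the standard measures of closeness to the truth we can say exactly when. For a convex function $f$ on $(0,\infty)$ with $f(1)=0$, let
\[
D_f(P,H)=\sum_xH(x)f\bigl(P(x)/H(x)\bigr).
\]
Say that $\Ev$ \emph{tracks $D_f$} if, for all $B$ and $\gamma>0$, it favors $R$ over $Q$ with probability tending to 1, uniformly over triples in which $(P,Q)$ and $(P,R)$ are $B$-bounded and $D_f(P,R)+\gamma\le D_f(P,Q)$. Define the \emph{degree} of $f$ to be the least $d\ge1$ such that $f$ is a multiple of $x\log x$ plus a polynomial of degree at most $d$. If there is no such $d$, the degree is infinite.

\begin{quote}
\textbf{Theorem 3 (Characterization of the attainable goals).} \emph{Some evidential measure tracks $D_f$ in a given regime if and only if}
\[
n/N^{1-1/j}\to\infty
\]
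\emph{for every positive integer $j$ not exceeding the degree of $f$.}
\end{quote}

The proof is in Appendix C. Multiples of $\KL$ have degree 1 and can be tracked however many outcomes there are. The chi-squared divergence has degree 2 and becomes attainable just above $\sqrt N$. Further goals become attainable above $N^{2/3}$, $N^{3/4}$, and so on. Total variation, squared Hellinger distance, and reverse $\KL$ have infinite degree, and they require $n\ge N^{1-o(1)}$.

\section{Discussion of the results}

\subsection{Consequences for inferential and predictive updating}

Given a prior $\pi$, inferential updating makes the posterior proportional to $\pi(H)\Ev[E|H]$, where $\Ev$ is positive. Predictive updating on the total evidence gives the posterior $\max\{0,\pi(H)+\Ev[E|H]+d\}$, where $d$ normalizes. Call either procedure \emph{consistent} if, given two hypotheses with equal priors, one of which is true, the posterior of the true one tends to 1 in probability, with the same uniformity as in Section 2.

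\begin{quote}
\textbf{Berk's theorem for arbitrary evidential measures.} \emph{In the setting of Theorem 1, let $\mathbf H$ be finite, let the prior be positive, and let $r$ be the unique minimizer of $\KL(p,\cdot)$ in $\mathbf H$. Under any consistent inferential or predictive updating procedure, the posterior of $r^\sigma$ tends to 1 in probability.}
\end{quote}

Indeed, consistency of inferential updating implies that $\log\Ev$ tracks the truth with margin 1. Consistency of predictive updating implies that $\Ev$ does so with margin $1/2$. By Theorem 1, the lead of $r^\sigma$ over each of its finitely many rivals tends to infinity on the relevant scale, and the claim follows.

Someone who wants to pursue a goal that conflicts with $\KL$ therefore has three natural options. The first is to gather more evidence, at the cost given by Theorem 3. The second is to bring in background knowledge, such as a metric on the outcomes, and give up on detecting errors that this knowledge classifies as unimportant. That is often sensible, and it is what a score based on the size of prediction errors does. The results show that on large spaces some such sacrifice of truth-tracking is unavoidable.

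The third option is to let the score of a hypothesis depend on its rivals, as the robust posterior of \citet{baraud2020} does. Theorems 1 and 2 do not apply to such methods.\footnote{Nor do they apply to predictive updating performed one observation at a time. Because of the truncation at zero, the result of that procedure need not be a function of one total score per hypothesis. The lower bound in Theorem 3, on the other hand, applies to all methods.} But to take this option is to give up the idea that the bearing of $E$ on $H$ is a function of $E$ and $H$.

\subsection{The relationship between these results and earlier work}

There are several well-known arguments that single out the likelihood. \citet{birnbaum1962} derives the likelihood principle from principles of evidential equivalence. \citet{bernardo1979} shows that a smooth proper scoring rule that depends only on the probability of the observed outcome is logarithmic. More recently, \citet{mcalinn2026} characterize when loss-based updating can be read as ordinary Bayesian belief. These arguments restrict the form of the evidential measure or of the update, and Vassend's framework is meant to lift such restrictions. Theorems 1 and 2 constrain only how the measure performs when one hypothesis is true. I know of no earlier result that derives its behavior on false hypotheses from that premise.

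The closest work on attainable goals is by \citet{aiyer2026}, who build on \citet{bousquet2019}. They ask which distances allow two generative models to be compared from finite samples, and they show that the likelihood in particular fails to rank models by total variation. Their general impossibility results concern algorithms that see both models. Results of that kind cannot yield Theorem 1, since such an algorithm has no difficulty with the coin example. They also raise the question of characterizing the $f$-divergences that can be evaluated. Theorem 3 answers a version of this question, for bounded likelihood ratios and with no multiplicative slack.\footnote{Without a bound on the ratios, they show that even $\KL$ cannot be evaluated, because it can be dominated by events too rare to be observed.}

Several ideas in the proofs come from elsewhere. Noise whose mass is spread evenly over many scales is the device behind the embezzling states of \citet{vandam2003}. \citet{pomatto2020} show, in a similar spirit, that independent noise can turn a difference in means into stochastic dominance. The ordering of calibrated forecasts is due to \citet{degroot1983}. The inequality in Appendix B.2 is a form of reverse hypercontractivity \citep{mossel2013}, for which I include a short proof. The scale $\sqrt N$ is familiar from uniformity testing \citep{paninski2008}. Finally, Appendix C uses the standard methods of collision counting and moment matching, and the exponents $1-1/j$ were found for the estimation of R\'enyi entropy by \citet{acharya2017}. What Theorem 3 adds is the classification of all $f$-divergences for the purpose of comparing hypotheses.

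\section{Conclusion}

It is tempting to think that the likelihood is justified only when one of our hypotheses is true, and that otherwise we may choose an evidential measure to fit any goal we like. On small outcome spaces we do have that freedom. On large and unstructured ones, how a measure treats true hypotheses constrains how it treats false ones. A measure that scores hypotheses separately and reliably recognizes the truth can depart from the Kullback--Leibler ordering only by being sensitive to irrelevant details or to labels.

\appendix

\section{Agreement with the likelihood}

This appendix proves Theorem 1. Let $\Gamma$ be the linear span over the rationals of the real numbers $\log(\lambda q(a)+(1-\lambda)r(a))$, where $q,r\in\mathbf H$, $a\in[k]$, and $\lambda\in[0,1]$ is rational. It is a countable additive group that depends only on $\mathbf H$.

\subsection{The noise}

Enumerate $\Gamma$. Its first $n$ elements generate a free abelian group of finite rank. Taking a large enough box in that group gives finite sets $F_n\subset\Gamma$ such that
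\[
|(F_n+s)\,\triangle\,F_n|/|F_n|=o(1/n)\qquad\text{for every }s\in\Gamma.
\]
Let $V$ be uniform on $F_n$. Write $\approx$ when two random vectors have laws within total variation distance $o(1/n)$. If $(S,T)$ is independent of $V$ and has a fixed law with finite support, and $S$ takes values in $\Gamma$, then conditioning on $(S,T)$ gives
\begin{equation}\label{shift}
(V+S,T)\approx(V,T).
\end{equation}

Choose $D_n$ so that $D_ne^{-v}\ge n^6$ for all $v\in F_n$. For each $v\in F_n$, let $\mathcal Y_n$ contain $\lceil D_ne^{-v}\rceil$ points, said to have \emph{level} $v$. Let $\kappa_n$ give each point of level $v$ a probability proportional to $e^v$. Every level then has total probability $(1+O(n^{-6}))/|F_n|$, and every point has probability at most $n^{-6}$.

\subsection{A decomposition of the likelihood ratio}

Fix $p,q,r$ as in the theorem. Put $z(a)=\log(q(a)/r(a))$ and $\mu=\KL(p,q)-\KL(p,r)>0$, so that $\sum_ap(a)z(a)=-\mu$.

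\begin{quote}
\textbf{Lemma 1.} \emph{For arbitrarily large $m$, there are strictly positive distributions $g_0,\dots,g_m$ on a finite set $[k]\times\Omega$, and jointly distributed random variables $A,W_1,\dots,W_m$, such that}:
\begin{enumerate}
\item $g_0=r\otimes c$ and $g_m=q\otimes c$ for some distribution $c$ on $\Omega$.
\item $g_t\ne g_{t-1}$, and $\log(g_t/g_{t-1})$ takes values in $\Gamma$.
\item $W_t$ has the law that $\log(g_t/g_{t-1})$ has under $g_{t-1}$.
\item $A\sim p$ and $W_1+\dots+W_m=z(A)$.
\end{enumerate}
\end{quote}

\emph{Proof.} Let $b_t=r+(t/\ell)(q-r)$ for $0\le t\le\ell$. Each $\KL(b_{t-1},b_t)$ is $O(\ell^{-2})$, so their sum is less than $\mu$ for all large $\ell$. Fix such an $\ell$. Take $A,W_1,\dots,W_\ell$ independent, with $A\sim p$ and with $W_t$ distributed as $\log(b_t/b_{t-1})$ is under $b_{t-1}$. The remainder
\[
Y=z(A)-W_1-\dots-W_\ell
\]
takes values in $\Gamma$, and $\E Y=-\mu+\sum_t\KL(b_{t-1},b_t)<0$.

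Regard random variables on this finite probability space as vectors. Those with negative mean form an open half-space, so $Y$ is a convex combination of rational vectors with negative mean. By Carath\'eodory's theorem for cones, it is a positive combination of linearly independent such vectors. Clearing denominators, we obtain
\[
Y=\sum_ju_jK_j,\qquad u_j>0,\quad K_j\text{ integer-valued},\quad\E K_j<0.
\]
By linear independence, each $u_j$ is a rational combination of the values of $Y$. Hence $u_j\in\Gamma$. Write $K_j^+$ and $K_j^-$ for the positive and negative parts of $K_j$. After dividing $u_j$ and multiplying $K_j$ by a large integer, we may assume that $\E K_j^->e^{u_j}\E K_j^+$.

Let $G_j$ be an independent, bounded, nonnegative integer random variable with mean $(\E K_j^--e^{u_j}\E K_j^+)/(e^{u_j}-1)>0$. Then
\[
\E(K_j^-+G_j)=e^{u_j}\,\E(K_j^++G_j).
\]
Choose an even number $m_j$ greater than every value of $|K_j|+2G_j$. Form a list of length $m_j$ with $K_j^++G_j$ entries equal to $u_j$, with $K_j^-+G_j$ entries equal to $-u_j$, and with the other entries equal to 0. Put the list in uniformly random order. Its sum is $u_jK_j$. Each entry takes the values $u_j,-u_j,0$ with probabilities
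\[
c_j=\bigl(\alpha_j,\ e^{u_j}\alpha_j,\ 1-\alpha_j-e^{u_j}\alpha_j\bigr),
\qquad\alpha_j=\E(K_j^++G_j)/m_j,
\]
all of which are positive. Let $c_j'$ be $c_j$ with its first two coordinates exchanged. The law of an entry is then the law of $\log(c_j'/c_j)$ under $c_j$. It is also the law of $\log(c_j/c_j')$ under $c_j'$.

Let $c$ be the product of the $c_j$, and put $g_t=b_t\otimes c$ for $t\le\ell$. Continue the sequence by taking each $j$ in turn and switching the $j$th factor between $c_j$ and $c_j'$ a total of $m_j$ times. Since $m_j$ is even, the sequence ends at $q\otimes c$. Use the entries of the lists as the remaining $W_t$. All four conditions hold, and $m\ge\ell$ can be made as large as we like. \hfill$\square$

\subsection{The chain of hypotheses}

Fix the objects supplied by Lemma 1. They do not depend on $n$, and the implied constants below may depend on them. Write $W=(W_1,\dots,W_m)$, and take $n$ large.

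Let $C(a,v)$ be the set of outcomes $(a,y)$ for which $y$ has level $v$. It has at least $n^6$ members. We assign to each member a \emph{path} $w=(w_1,\dots,w_m)$ whose sum is $z(a)$, as follows.
\begin{enumerate}
\item For each $w$ such that $(a,w)$ is a possible value of $(A,W)$, reserve $n^3$ members and give them the path $w$.
\item Divide the other members into types $\omega\in\Omega$, in the proportions $c(\omega)$ up to rounding. Give type $\omega$ the path $w_t=\log(g_t(a,\omega)/g_{t-1}(a,\omega))$.
\end{enumerate}
For an outcome $x\in C(a,v)$ with path $w$, put
\[
L_t(x)=v+\log r(a)+w_1+\dots+w_t.
\]
Let $H_t$ be the distribution proportional to $e^{L_t}$. Then $H_0=r\otimes\kappa_n$ and $H_m=q\otimes\kappa_n$ exactly.

Consider the unnormalized weights $H_0(x)e^{w_1+\dots+w_t}$. The reserved outcomes have total weight $O(n^{-3})$. The outcomes of type $\omega$ in $C(a,v)$ have total weight
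\begin{equation}\label{mass}
\bigl(g_t(a,\omega)+O(n^{-3})\bigr)/|F_n|.
\end{equation}
So the normalizing constant is $1+O(n^{-3})$. It follows that $\max_xH_t(x)=O(n^{-6})$, that the pairs $(H_{t-1},H_t)$ are $B$-bounded for a fixed $B$, and that
\[
\TV(H_{t-1},H_t)\to\TV(g_{t-1},g_t)>0.
\]
Truth-tracking therefore applies to these pairs and to all their relabelings.

Now define an artificial source $P^*$. Draw $(A,W)$, draw $V$ independently, and choose uniformly one of the $n^3$ outcomes in $C(A,V)$ reserved for $W$. No outcome has probability above $n^{-3}$.

Under $P^*$ we have $(L_{t-1},L_t-L_{t-1})\approx(V,W_t)$, by \eqref{shift}. The same is true under $H_{t-1}$, by \eqref{mass}, \eqref{shift}, and condition 3 of Lemma 1. Moreover, $(L_0,L_m)\approx(V+\log r(A),V+\log q(A))$ under both $P^*$ and $p\otimes\kappa_n$, by condition 4. We have shown:
\begin{enumerate}
\item[(i)] The laws of $(L_{t-1},L_t)$ under $P^*$ and under $H_{t-1}$ differ by $o(1/n)$.
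\item[(ii)] The laws of $(L_0,L_m)$ under $P^*$ and under $p\otimes\kappa_n$ differ by $o(1/n)$.
\end{enumerate}

\subsection{The transitivity step}

For a sample $\mathbf x=(x_1,\dots,x_n)$, write $e_t=\Ev[\sigma(\mathbf x)|H_t\circ\sigma^{-1}]$. Fix $s$ and $t$. Suppose two samples, each without repetitions, have the same sequence of values $(L_s(x_i),L_t(x_i))$. Then some permutation of the outcomes carries one sample to the other and preserves both $H_s$ and $H_t$. Since $\sigma$ is uniform, $(e_s,e_t)$ has the same law for the two samples.

Under each of the sources in (i) and (ii), a repetition has probability $O(1/n)$. For $n$ independent draws, the differences in (i) and (ii) add up to $o(1)$. Hence the law of $(e_{t-1},e_t)$ is the same, up to $o(1)$, whether we sample from $P^*$ or from $H_{t-1}$. Likewise, the law of $(e_0,e_m)$ is the same, up to $o(1)$, whether we sample from $P^*$ or from $p\otimes\kappa_n$.

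Suppose $\Ev$ tracks the truth with margin $\tau$. Then $e_{t-1}>e_t+\tau$ with probability tending to 1 under $H_{t-1}$, and hence under $P^*$. Since $m$ is fixed, all $m$ inequalities hold together under $P^*$ with probability tending to 1. Adding them gives $e_0>e_m+m\tau$. This event therefore has probability tending to 1 under $p\otimes\kappa_n$ as well.

Taking $\tau=0$ proves the first claim of Theorem 1. Since $m$ can be arbitrarily large, the second claim follows too. \hfill$\square$

\section{The square root threshold}

This appendix proves Theorem 2. Define $z$ and $\mu$ as in Appendix A.2. I use the following classical result \citep{strassen1965}. If finitely valued random variables $S$ and $T$ have equal means and $\E(S-s)^+\le\E(T-s)^+$ for every real $s$, then they can be coupled so that $\E[T|S]=S$.

\subsection{Constructing the copies}

\begin{quote}
\textbf{Lemma 2.} \emph{There is a $B_0$ such that, for every $\epsilon>0$, there are positive, finitely valued random variables $\sP,\sQ,\sR$ with mean 1 such that}:
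\begin{enumerate}
\item The ratios $\sQ/\sP$ and $\sR/\sP$ lie in $[1/B_0,B_0]$. When probabilities are weighted by $\sP$, their joint law is within Wasserstein distance $\epsilon/2$ of the profile of $(p,q,r)$.
\item $\E[\sP|\sR]=\sR$, and $\sR$ is not constant.
\item There is a pair $(\sQ,\sR^*)$, with $\sR^*$ distributed as $\sR$, such that $\E[\sR^*|\sQ]=\E[\sP|\sQ]$ and every combination of a value of $\sQ$ with a value of $\sR^*$ has positive probability.
\end{enumerate}
\end{quote}

\emph{Proof.} Choose $b>1$ so that all the ratios $p(a)/r(a)$ and $q(a)/r(a)$ lie in $[1/b,b]$. Let $L>6\log b$. We first work on a finite measure space with three parts, and normalize at the end. The main part is $[k]\times[0,L]$ with measure $r(a)e^{-v}\,dv$. On it, put
\[
\sR=e^v,\qquad\sP=e^vp(a)/r(a),\qquad\sQ=e^vq(a)/r(a).
\]
For each $y\in\{1,e^L\}$ there is an additional block of measure $J/y$, where $J$ will be chosen below. On this block, $\sQ=y$ and $\sP=\sR=yT$, where $T$ takes the values $b^{-4}$ and $b^4$ and has average 1. All three functions have integral $L+2J$, and $\E[\sP|\sR]=\sR$.

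Let $S_0$ be the conditional expectation of $\sP$ given $\sQ$ and the part of the space. Its values lie in $I=[1/b,be^L]$. I claim that, for a suitable $J$ independent of $L$,
\begin{equation}\label{gap}
\int(\sR-s)^+-\int(S_0-s)^+\ge\mu\qquad\text{for all }s\in I.
\end{equation}

Consider first the contribution of the main part. Given a value of $\sQ$ in $[b,e^L/b]$, the coordinate $a$ has law $q$, and so $S_0=\sQ$. If $\sQ<b$, then $S_0<b^3$. If $\sQ>e^L/b$, then $S_0>e^L/b^3$. Thus for $s\in[b^3,e^L/b^3]$, the sets $\{S_0>s\}$ and $\{\sQ>s\}$ coincide, and
\[
\int(S_0-s)^+=\sum_a\int_{\log s-z(a)}^L\bigl(p(a)-sr(a)e^{-v}\bigr)\,dv.
\]
The same expression with $z$ replaced by 0 equals $\int(\sR-s)^+$. The contribution to the left side of \eqref{gap} is therefore
\[
-\sum_ap(a)z(a)+\sum_ar(a)(e^{z(a)}-1)=\mu.
\]
For $s<b^3$, the contribution equals $\int(s-\sR)^+-\int(s-S_0)^+$, since $\sR$ and $S_0$ have the same integral. This is at least $-b^3$, since the main part has measure at most 1. For $s>e^L/b^3$, Jensen's inequality gives
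\[
\int(S_0-s)^+\le\int\sP\,\mathbf 1\{\sP>s\}\le4\log b,
\]
so the contribution is at least $-4\log b$.

The block for $y$ contributes $J[\E(T-s/y)^+-(1-s/y)^+]$. This is never negative. For $s/y\in[b^{-3},b^3]$ it is at least $J\beta$, where $\beta>0$ depends only on $b$. These two ranges cover the remaining values of $s\in I$. Choosing $J\beta\ge\mu+b^3+4\log b$ proves \eqref{gap}.

When the space is weighted by $\sP$, the main part has probability $L/(L+2J)$, and on it the ratios have exactly the profile of $(p,q,r)$. Everywhere the ratios lie in $[b^{-4},b^4]$. Fix $L$ so large that their law is within $\epsilon/4$ of that profile.

Next, divide $(0,\infty)$ into bins $[e^{ih},e^{(i+1)h})$. Replace $\sR$ by its conditional expectation given its bin, and do the same for $\sQ$. Replace $\sP$ by its conditional expectation given all three bins. The functions are now finitely valued, and each has changed by a factor of at most $e^h$. The identity $\E[\sP|\sR]=\sR$ is preserved. The new $S=\E[\sP|\sQ]$ is a conditional expectation of $S_0$, so it takes values in $I$ and satisfies $\int(S-s)^+\le\int(S_0-s)^+$. For small $h$, then, \eqref{gap} holds with $S$ in place of $S_0$ and $\mu/2$ in place of $\mu$.

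Normalize the measure and divide the three functions by their common mean. For small $h$, condition 1 holds with $B_0=b^5$, and
\[
\E(S-s)^+<\E(\sR-s)^+\qquad\text{for }\min S\le s\le\max S.
\]
Taking $s=1$ shows that $\sR$ is not constant, so condition 2 holds.

Finally, let $S_\theta=1+(S-1)/(1-\theta)$. By uniform continuity, for small $\theta>0$ we have $\E(S_\theta-s)^+\le\E(\sR-s)^+$ for $s$ between the extreme values of $S_\theta$. For other $s$ the inequality is automatic. By Strassen's theorem we can draw a copy of $\sR$ whose conditional mean given $\sQ$ is $S_\theta$. With probability $\theta$, replace it by an independent copy, and call the result $\sR^*$. Then $\E[\sR^*|\sQ]=(1-\theta)S_\theta+\theta=S$, and condition 3 holds. \hfill$\square$

\medskip
Give each $x\in[N]$ an independent copy $(\sP_x,\sQ_x,\sR_x)$ of these weights, and normalize the three vectors to obtain $(P,Q,R)$. By the law of large numbers, part 1 of Theorem 2 holds with $B=2B_0$.

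\subsection{A correlation inequality}

\begin{quote}
\textbf{Lemma 3.} \emph{Let $(U_x,V_x)$, $x\in[N]$, be independent pairs. Suppose the law of each pair gives probability at least $\alpha>0$ to every point in the product of its two finite ranges. Let $K\ge1+1/(2\alpha)$ be an integer. Then, for all sets $\mathcal A$ and $\mathcal B$,}
\[
\Pr(U\in\mathcal A,\ V\in\mathcal B)\ge\bigl(\Pr(U\in\mathcal A)\Pr(V\in\mathcal B)\bigr)^K.
\]
\end{quote}

\emph{Proof.} We show that $\E[(F(U)G(V))^K]\ge(\E F\,\E G)^K$ for nonnegative $F$ and $G$. By integrating out one pair at a time, it suffices to treat $N=1$. We may assume that $\E F=\E G=1$.

Put $a=\max F-1\ge0$, $b=\max G-1\ge0$, and $Y=FG-1$. Taking the expectation of $(1+a-F)(1+b-G)\ge0$ gives $\E Y\ge-ab$. With probability at least $\alpha$, both maxima are attained, and then $Y\ge a+b$. For $y\ge-1$ we have $(1+y)^K\ge1+Ky+\binom K2(y^+)^2$. Since $(a+b)^2\ge4ab$, it follows that
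\[
\E(1+Y)^K\ge1-Kab+2K(K-1)\alpha ab\ge1.
\]
Taking $F$ and $G$ to be indicator functions completes the proof. \hfill$\square$

\subsection{From true hypotheses to false ones}

Assume $n=O(\sqrt N)$. We compare two experiments. In the \emph{misspecified experiment}, $(P,Q,R)$ is generated as above and $E$ is drawn from $P$. In the \emph{well-specified experiment}, $(Q,R)$ is generated from independent copies of $(\sQ,\sR^*)$ and $E$ is drawn from $R$.

In either experiment, let $U_x$ be the unnormalized weight of $x$ in the distribution that generates the evidence. Let $\bar U$ be the average of these weights, and let $n_x$ be the number of times $x$ is observed. Define the \emph{tilted law} by
\begin{equation}\label{tilt}
\Pr{}'(\text{weights},E)=\frac{\bar U^n}{\E\bar U^n}\Pr(\text{weights},E)
=\frac{\Pr(\text{weights})\prod_xU_x^{n_x}}{N^n\,\E\bar U^n}.
\end{equation}
The weights are bounded above and away from zero, so $|\log\bar U|\le C|\bar U-1|$. Here and below, $C$ denotes a constant independent of $n$. By Hoeffding's lemma, $\E\bar U^{n}$, $\E\bar U^{2n}$, and $\E\bar U^{-n}$ are at most $2e^{Cn^2/N}=O(1)$. Also $\E\bar U^n\ge1$. The Cauchy--Schwarz inequality now gives, for every event $\mathcal E$,
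\begin{equation}\label{contig}
\Pr{}'(\mathcal E)\le C\Pr(\mathcal E)^{1/2},\qquad\Pr(\mathcal E)\le C\Pr{}'(\mathcal E)^{1/2}.
\end{equation}

Let $D$ be the sum of the counts $n_x$ that are at least 2. Under the original laws, $\E D=O(n^2/N)=O(1)$, and the probability that some $n_x$ exceeds 2 is $O(n^3/N^2)=o(1)$. By \eqref{contig}, under the tilted laws $D$ is bounded in probability, and all $n_x\le2$ with probability tending to 1.

By \eqref{tilt}, the tilted joint law of $E$ and the vector $(\sQ_x)$ is
\[
\frac{1}{N^n\,\E\bar U^n}\prod_x\Pr(\sQ_x)\,\E[U_x^{n_x}|\sQ_x].
\]
By condition 3 of Lemma 2, the factors with $n_x\le1$ are identical in the two experiments. The two laws therefore differ by a factor of at most $C^{D+1}$. By condition 2, the same holds for the joint law of $E$ and the weights of $R$. Since $D$ is bounded in probability, \eqref{contig} yields the following.

\begin{quote}
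\textbf{Transfer.} Suppose a sequence of events concerns only $(E,Q)$, or only $(E,R)$. If its probability tends to 0 under the tilted well-specified law, then it tends to 0 in the misspecified experiment.
\end{quote}

In the well-specified experiment, the ratios $Q/R$ are bounded above and away from zero. Also, $\TV(R,Q)$ converges in probability to $\frac12\E|\sR^*-\sQ|$, which is positive by conditions 2 and 3. So truth-tracking applies. From now on work under the tilted well-specified law, and put
\[
\delta(E)=\Pr{}'\bigl(\Ev[E|R]\le\Ev[E|Q]+\tau\bigm|E\bigr).
\]
By \eqref{contig}, $\delta(E)\to0$ in probability.

Given $E$, the pairs of weights are independent across outcomes, by \eqref{tilt}. When all $n_x\le2$, each pair has one of three fixed laws with full support. So Lemma 3 applies with a constant $K$. Choose $\eta_n\to0$ so slowly that $\delta(E)<\eta_n^{2K}$ with probability tending to 1, and define
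\begin{align*}
t_R(E)&=\min\{t:\Pr{}'(\Ev[E|R]\le t\mid E)\ge\eta_n\},\\
t_Q(E)&=\max\{t:\Pr{}'(\Ev[E|Q]\ge t\mid E)\ge\eta_n\}.
\end{align*}
If all $n_x\le2$ and $t_R(E)\le t_Q(E)+\tau$, then Lemma 3 gives $\delta(E)\ge\eta_n^{2K}$. Hence the first of the three events
\[
t_R(E)\le t_Q(E)+\tau,\qquad\Ev[E|R]<t_R(E),\qquad\Ev[E|Q]>t_Q(E)
\]
has probability tending to 0. The other two have probability at most $\eta_n$ by definition. Transfer applies to each of the three. So in the misspecified experiment, with probability tending to 1,
\[
\Ev[E|R]\ge t_R(E)>t_Q(E)+\tau\ge\Ev[E|Q]+\tau.
\]
This proves part 2.

\subsection{Sharpness}

Let $p=(\frac13,\frac13,\frac13)$, $r=(\frac19,\frac49,\frac49)$, and $q=(\frac7{11},\frac2{11},\frac2{11})$. Since $\prod_ar(a)=16/729>28/1331=\prod_aq(a)$, we have $\KL(p,r)<\KL(p,q)$. But $\sum_a1/q(a)=88/7<27/2=\sum_a1/r(a)$, so $q$ is closer to $p$ in the chi-squared divergence $\sum_xP(x)^2/H(x)-1$.

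This divergence is the integral, with respect to the profile, of a function that is Lipschitz on $[1/B,B]^2$. So for small $\epsilon$ the advantage of $Q$ is bounded away from zero over all $(B,\epsilon)$-copies. When $n/\sqrt N\to\infty$, Appendix C.1 supplies a measure that tracks this divergence. That measure also tracks the truth, because the divergence is at least $4\TV^2$. \hfill$\square$

\section{Characterization of the attainable goals}

\subsection{Sufficiency}

Suppose $j\ge2$ and $N^{i-1}/n^i\to0$ for all $1\le i\le j$. Choose $\beta_n\to0$ so slowly that $(N/\beta_n)^{i-1}/n^i\to0$ for these $i$. Let $T_j(E,H)$ be the average, over all sets of $j$ distinct indices, of
\[
\frac{\mathbf 1\{X_{i_1}=\dots=X_{i_j}\text{ and }H(X_{i_1})\ge\beta_n/N\}}{H(X_{i_1})^{j-1}}.
\]
If $(P,H)$ is $B$-bounded, the mean of $T_j$ is within $B^j\beta_n$ of $\sum_xH(x)(P(x)/H(x))^j$. Terms with disjoint index sets are independent. For two terms that share $i\ge1$ indices, the expected product is
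\[
\sum_{x:\,H(x)\ge\beta_n/N}\frac{P(x)^{2j-i}}{H(x)^{2j-2}}\le B^{2j}(N/\beta_n)^{i-1}.
\]
Such pairs make up a fraction $O(n^{-i})$ of all pairs of terms. The variance therefore tends to 0. So $T_j$ estimates the contribution of the monomial $x^j$ to a divergence, uniformly over $B$-bounded pairs.

Constant and linear terms of $f$ contribute constants. The contribution of $x\log x$ is estimated uniformly by $n^{-1}\sum_i\log(P(X_i)/H(X_i))$. This differs from the observable quantity $-n^{-1}\sum_i\log H(X_i)$ by an amount that is the same for all hypotheses. If $f$ has finite degree, the negative of the corresponding linear combination of these statistics therefore tracks $D_f$.

If $f$ has infinite degree, choose for each integer $s\ge2$ a polynomial within $1/s$ of $f$ on $[1/s,s]$. For all $n$ beyond some $n_s$, the statistic for this polynomial estimates $D_f(P,H)$ within $2/s$ with probability at least $1-1/s$, for every $s$-bounded pair. Take the $n_s$ strictly increasing, and use the negative of the $s$th statistic when $n_s\le n<n_{s+1}$. The resulting measure tracks $D_f$.

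\subsection{Necessity}

Suppose that $n=O(N^{1-1/j})$ along a subsequence, where $j$ does not exceed the degree of $f$. Then $j\ge2$, and $N\to\infty$ along the subsequence.

First, there are positive $u,u'$ with $u+u'=2$ such that
\[
\phi(x)=uf(x/u)-u'f(x/u')
\]
is not a polynomial of degree less than $j$. Otherwise the $j$th distributional derivative $g$ of $f$ would satisfy $u^{1-j}g(x/u)=(u')^{1-j}g(x/u')$ for all such pairs. The distribution $x^{j-1}g(x)$ would then be invariant under all dilations of $(0,\infty)$, and hence constant. But the $j$th derivative of $x\log x$ is a nonzero multiple of $x^{1-j}$. So $f$ would have degree less than $j$, contrary to assumption.

Some divided difference of $\phi$ of order $j$ is therefore nonzero. Separating its positive and negative coefficients and normalizing gives finitely supported probability distributions $\nu,\nu'$ on $(0,\infty)$ whose moments agree up to order $j-1$, and for which $\Delta=\int\phi\,d\nu-\int\phi\,d\nu'>0$. For small $\theta>0$, let $\nu_\theta$ and $\nu_\theta'$ be the mixtures that give weight $\theta$ to $\nu$ and $\nu'$, respectively, and weight $1-\theta$ to a common positive point. Choose that point so that both mixtures have mean 1.

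Split the outcomes into two halves. (If $N$ is odd, give the leftover outcome weight 1 in every vector below.) Let $NQ$ equal $u$ on the first half and $u'$ on the second, and let $NR$ be the reverse. Generate $P$ by normalizing independent weights $w_x$. In the first scenario these have law $\nu_\theta$ on the first half and $\nu_\theta'$ on the second. In the second scenario the two laws are exchanged. The pairs $(P,Q)$ and $(P,R)$ are $B$-bounded for a fixed $B$. By the law of large numbers, $D_f(P,Q)-D_f(P,R)$ converges in probability to $\theta\Delta/2$ in the first scenario and to $-\theta\Delta/2$ in the second. A measure that tracks $D_f$ would thus distinguish the scenarios with error tending to 0.

To see that this is impossible, observe each $x$ an independent Poisson number of times with mean $2nw_x/N$. The probability of each count below $j$ is a polynomial in $w_x$ of degree less than $j$, up to an error $O((n/N)^j)$. The probability of a count of $j$ or more is also $O((n/N)^j)$. Because the moments agree, the laws of a single count in the two scenarios are within total variation distance $C\theta(n/N)^j$, where $C$ does not depend on $\theta$. The counts are independent, so the laws of the whole count vector are within $C\theta n^j/N^{j-1}$. We may fix $\theta$ so small that this is at most $1/2$.

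With probability tending to 1 the total count is at least $n$. Putting the observations in random order and keeping the first $n$ then gives an independent sample from $P$. So the laws of $E$ in the two scenarios are within $1/2+o(1)$, and no function of $E$ distinguishes them with vanishing error. This proves Theorem 3. \hfill$\square$

\end{document}
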